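# Sharp conditions on the basis functions in Gutmann's method for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutmann proved that his radial basis function method finds the global minimum of every continuous function on a compact subset of $\mathbb R^d$, provided that infinitely many target values are low enough and linear, thin plate or cubic splines are used. We extend this theorem to sequences of basis functions whose Fourier transforms are monotone and obey mild uniform bounds. The polynomial degree has no upper bound. A truncated logarithmic integral bounds the radius of any ball that the method can leave unexplored, so the method converges if this quantity vanishes. Under a concavity assumption, its vanishing is also necessary for convergence on all compact sets; the counterexamples have essentially one-dimensional domains. In particular, the theorem holds for the multiquadrics $\sqrt{r^2+\gamma_n^2}$, with $\gamma_n$ bounded, if and only if $\gamma_n\log n\to0$. For Gaussians $e^{-\gamma_nr^2}$ without a polynomial part, infinitely many steps with target value $-\infty$ suffice if $\gamma_n/n\to\infty$. This rate is sharp when the remaining steps may use another parameter.

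## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be compact, and let $f:\mathcal D\to\mathbb R$ be continuous and expensive to evaluate. We wish to generate points $x_1,x_2,\ldots$ such that

$$\min_{i\le n}f(x_i)\to\min_{\mathcal D}f .$$

In this case we say that the method converges. Density of the points in $\mathcal D$ is sufficient.

The method of Gutmann [4], which builds on a proposal of Jones, selects a target value at each iteration. It then evaluates $f$ where a radial basis function interpolant could attain the target with the least increase of its semi-norm. Theorem 7 of [4] asserts that the points are dense if the target is low enough infinitely often. That theorem covers $\phi(r)=r$, $r^2\log r$ and $r^3$, with an upper bound on the degree of the polynomial part. Its proof needs a compactly supported function of finite semi-norm, which is not available for multiquadrics or Gaussians. These two cases are left as a conjecture in [4]. Banholzer, Fliege and Werner [2] have since adapted the method to noisy function values.

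Similar questions arise in statistical optimization. Vazquez and Bect [11] isolated the "no-empty-ball" property and established it for polynomially decaying spectral densities. Yarotsky [13] showed that expected improvement with a Gaussian kernel can fail. Karvonen and Oates [7] contrast analytic kernels with Matérn and Gevrey kernels.

We ask exactly which basis functions have the property in Gutmann's theorem. Since shape parameters can be adjusted during a calculation, we allow the basis function to depend on the iteration. The answer is given by one number $R$, which measures how far the information in the function values can reach. Every point of $\mathcal D$ lies within a multiple of $R$ of the closure of the generated points (Theorem 4). Under a concavity assumption, the method can fail whenever $R>0$ (Theorem 5).

The value $R=0$ is possible even if every basis function is analytic, so that none of the associated function spaces contains a bump function. For example, the multiquadric parameters $\gamma_n=1/\log^2(n+1)$ give convergence.

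Section 2 introduces the basis functions, and Section 3 describes the method. The results are stated in Subsection 4.1 and proved in the rest of Section 4. Section 5 compares them with the statistical literature.

## 2 Interpolation by radial basis functions and the power function

Fix $m\ge-1$. Let $\Pi_m$ be the space of polynomials on $\mathbb R^d$ of degree at most $m$, with $\Pi_{-1}=\{0\}$. A set is *unisolvent* if no nonzero member of $\Pi_m$ vanishes on it. We write $|\cdot|$ for the Euclidean norm.

Let $\mathcal V$ be the space of finite real combinations $\lambda=\sum\lambda_j\delta_{y_j}$ of point evaluations that annihilate $\Pi_m$. For continuous functions $\phi_1,\phi_2,\ldots$ put

$$Q_n(\lambda)=\sum_{i,j}\lambda_i\lambda_j\phi_n(|y_i-y_j|),\qquad \hat\lambda(\xi)=\sum_j\lambda_je^{iy_j\cdot\xi}.$$

Multiplying $\phi_n$ by a nonzero constant does not alter the method, so we adjust signs without comment.

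**Definition 1** *Let $0\le\rho<2$. The sequence $(\phi_n)$ is regular with exponent $\rho$ if there are continuous nonincreasing functions $w_n:(0,\infty)\to(0,\infty)$ and a constant $c_0\ge1$ with two properties. First,*

$$c_0^{-1}Q_n(\lambda)\le\int_{\mathbb R^d}|\hat\lambda(\xi)|^2w_n(|\xi|)\,d\xi\le c_0Q_n(\lambda),\qquad\lambda\in\mathcal V,\ n\ge1.\tag{2.1}$$

*Second, $w_-=\inf_nw_n$ is positive everywhere, and $w_+=\sup_nw_n$ satisfies*

$$\int_{|\xi|\le1}|\xi|^{2m+2}w_+(|\xi|)\,d\xi+\int_{|\xi|>1}|\xi|^\rho w_+(|\xi|)\,d\xi<\infty.\tag{2.2}$$

*It is of concave type if, in addition, every $\log w_n(e^u)$ is a concave function of $u\ge0$.*

One can take for $w_n$ the generalized Fourier transform of $\phi_n$, or any uniformly comparable function (Wendland [12, Chapter 8]). The following sequences are regular and of concave type.

* The fixed splines $r^\kappa$, $\kappa>0$, with an extra factor $\log r$ if $\kappa$ is an even integer. Here $w(t)=t^{-d-\kappa}$, and we need $2m+2>\kappa$ and $\rho<\min\{\kappa,2\}$.
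* A fixed Gaussian $e^{-\gamma r^2}$, with $w(t)=e^{-t^2/(4\gamma)}$.
* The multiquadrics $\sqrt{r^2+\gamma_n^2}$, for bounded $\gamma_n>0$, $m\ge0$ and $\rho<1$.

In the last case the transform is a constant times $t^{-d-1}z^\nu K_\nu(z)$, where $z=\gamma_nt$ and $\nu=(d+1)/2$. The asymptotics of $K_\nu$ at $0$ and $\infty$ allow the choice

$$w_n(t)=t^{-d-1}(1+z/d)^{d/2}e^{-z},\qquad\text{so that}\quad e^{-z}\le t^{d+1}w_n(t)\le e^{-z/2}.\tag{2.3}$$

Monotonicity and concavity hold because $-tw_n'/w_n=d+1+z-\frac{dz}{2(d+z)}$ is positive and increases with $z$.

For a finite unisolvent set $X$, any data on $X$ have a unique interpolant

$$s=\sum_{x\in X}\lambda_x\phi_n(|\cdot-x|)+p,\qquad \sum_{x\in X}\lambda_x\delta_x\in\mathcal V,\quad p\in\Pi_m .$$

The *power function* is defined by

$$P_{n,X}(y)^2=\min\Big\{Q_n(\lambda):\ \lambda=\delta_y-\sum_{x\in X}a_x\delta_x\in\mathcal V\Big\}.\tag{2.4}$$

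The minimizing functional gives the interpolation error at $y$ [12, Chapter 11].

Let a real function $u$ be the Fourier transform of a bounded function of compact support. Then (2.1) and the Cauchy–Schwarz inequality show that its interpolant $s$ satisfies

$$|u-s|\le C_uP_{n,X},\tag{2.5}$$

where $C_u$ is independent of $n$ and $X$.

## 3 The radial basis function method

We assume that $\mathcal D$ is infinite. Let $s_n$ be the interpolant to $f$ at $x_1,\ldots,x_n$ that is built from $\phi_n$, and let $P_n$ be the corresponding power function. Prescribing the additional value $f_n^*$ at $y$ raises the squared semi-norm by $[s_n(y)-f_n^*]^2/P_n(y)^2$; see [4, (3.8) and (5.11)]. Hence, for a constant sequence $(\phi_n)$, the following is Algorithm 3 of [4].

**Algorithm 2** *Start with a unisolvent set $\{x_1,\ldots,x_{n_0}\}\subset\mathcal D$. For $n\ge n_0$, select $f_n^*\in[-\infty,\min_{\mathcal D}s_n]$, the upper end point being admissible only if no $x_i$ minimizes $s_n$. Let $x_{n+1}$ minimize*

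$$\frac{s_n(y)-f_n^*}{P_n(y)},\qquad y\in\mathcal D\setminus\{x_1,\ldots,x_n\}.\tag{3.1}$$

*If $f_n^*=-\infty$, this means that $x_{n+1}$ maximizes $P_n$.*

Put $\Delta_n=\min_{i<n}|x_n-x_i|$. Compactness implies $\Delta_n\to0$. For a fixed $\tau>0$, we call step $n$ *global* if

$$\min_{\mathcal D}s_n-f_n^*>\tau\,\Delta_{n+1}^{\rho/2}\big(\max_{\mathcal D}s_n-\min_{\mathcal D}s_n\big).\tag{3.2}$$

Every step with $f_n^*=-\infty$ is global.

**Remark 3** Condition (4.2) of the report [4] has $\|s_n\|_\infty$ in place of the oscillation of $s_n$, which is a stronger requirement apart from a factor 2. It is also printed with $\Delta_n$, although the estimates after (4.15) there use $\Delta_{n+1}$. The index is irrelevant if $\rho=0$. It is also harmless if the printed condition holds for all large $n$, because $\Delta_{n+1}\le\Delta_n$ infinitely often.

In general the index must be corrected. Take $\phi(r)=r$, $m=0$, $0<\rho<1$ and $f(x)=x$ on $[0,1]$, with initial points $0$ and $1$. Then $s_n=f$, and $P_n(y)^2=2(y-a)(b-y)/(b-a)$ between adjacent points $a<b$. A small negative target yields a point $\eta$ as close to $0$ as we please. The next target $-\epsilon$, where $\epsilon=2\tau\eta^{\rho/2}$, satisfies the printed condition. As $\eta\to0$, the quotient (3.1) is $O(\sqrt\epsilon)$ at $y=\epsilon$, while it is at least $1/2$ on $[1/2,1)$. Repeating this pair of steps leaves $(1/2,1)$ empty. We therefore read Gutmann's theorem with $\Delta_{n+1}$.

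## 4 Convergence of the method

### 4.1 Convergence results

For a regular sequence we put $\Omega_n=\log^+(1/w_n)$ and define

$$I_n(T)=\int_T^\infty\frac{\min\{n,\Omega_n(t)\}}{t^2}\,dt,\qquad R=\lim_{T\to\infty}\sup_nI_n(T)\in[0,\infty].\tag{4.1}$$

Since $I_n(T)\le n/T$, the supremum may be replaced by $\limsup_n$ without changing $R$.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $(\phi_n)$ be regular with exponent $\rho$, and let infinitely many steps of Algorithm 2 be global. Then*

$$\inf_n|y-x_n|\le C_0\,d\,R\qquad\text{for every }y\in\mathcal D .$$

*In particular, if $R=0$, the points are dense in $\mathcal D$, and the method converges for every continuous $f$.*

**Theorem 5** *Let $(\phi_n)$ be regular and of concave type, and let $R>0$. Then there are a compact set $\mathcal D\subset\mathbb R^d$, a continuous $f$, initial points and admissible targets, with $f_n^*=-\infty$ infinitely often, such that $\inf_nf(x_n)>\min_{\mathcal D}f$. All but finitely many points of $\mathcal D$ lie on a line.*

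*If $\phi_n$ is independent of $n$, or if $m\ge2$, then $\mathcal D$ can be a segment together with a finite set. In these cases the finite set is not needed if $d=1$ or $m\le0$.*

We say that $(\phi_n)$ has the *convergence property* if the method converges for all compact $\mathcal D\subset\mathbb R^d$, all continuous $f$, and all runs with infinitely many global steps. Thus a regular sequence of concave type has this property if and only if $R=0$. For a constant sequence, monotone convergence in (4.1) gives the next statement.

**Corollary 6** *A fixed regular basis function has the convergence property if*

$$\int_1^\infty\frac{\log^+(1/w(t))}{t^2}\,dt<\infty .$$

*If it is of concave type, this condition is also necessary.*

This contains Theorem 7 of [4], removes its upper bounds on $m$, and admits all the splines of Section 2. For a fixed multiquadric or Gaussian the integral diverges. The next two results show how much their parameters have to vary.

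**Corollary 7** *Let $\phi_n(r)=\sqrt{r^2+\gamma_n^2}$ with bounded $\gamma_n>0$, and let $m\ge0$ and $0\le\rho<1$. Put $\ell=\limsup\gamma_n\log n$. Then $\ell/2\le R\le\ell$. Hence the convergence property holds if and only if $\gamma_n\log n\to0$.*

**Proof:** By (2.3), $\gamma_nt/2\le\Omega_n(t)\le\gamma_nt+(d+1)\log t$ for $t\ge1$. The logarithm does not contribute to $R$. For fixed $T$ and large $n$,

$$\int_T^\infty\frac{\min\{n,\gamma_nt\}}{t^2}\,dt=\gamma_n\log n+\gamma_n\log\frac e{\gamma_nT}.$$

The last term is bounded. If $\ell<\infty$, it tends to zero, because then $\gamma_n\to0$. □

Gaussians with $\gamma_n\to\infty$ do not form a regular sequence, so they need a separate argument.

**Theorem 8** *Let $m=-1$ and $\phi_n(r)=e^{-\gamma_nr^2}$, where $\inf\gamma_n>0$.*

*(a) If $f_n^*=-\infty$ on an infinite set of indices along which $\gamma_n/n\to\infty$, then the points are dense in $\mathcal D$, whatever parameters are used at the other steps.*

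*(b) If $\liminf\gamma_n/n<\infty$, then there are a continuous function on a segment and a run that does not converge. This run uses $\phi_n$ and $f_n^*=-\infty$ at infinitely many steps $n$, and it uses $e^{-r^2}$ at all other steps.*

### 4.2 Proof of Theorem 4

As in [4], we compare the power function at the new point with its value at the centre of an empty ball. Two lemmas provide the bounds.

**Lemma 9** *Let $(\phi_n)$ be regular with exponent $\rho$, and let $Z\subset\mathcal D$ be finite and unisolvent. There is a nondecreasing function $\omega$, with $\omega(r)=o(r^{\rho/2})$ as $r\to0$, such that*

$$|P_{n,X}(y)-P_{n,X}(y')|\le\omega(|y-y'|)$$

*for all $n$, all finite $X\supset Z$ and all $y,y'\in\mathcal D$.*

**Proof:** Choose $\ell_z\in\Pi_m$ such that $p=\sum_{z\in Z}p(z)\ell_z$ for all $p\in\Pi_m$. Put $r=|y-y'|$ and

$$\lambda=\delta_y-\delta_{y'}-\sum_{z\in Z}[\ell_z(y)-\ell_z(y')]\delta_z\in\mathcal V .$$

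By (2.4) and the triangle inequality, the difference in question is at most $Q_n(\lambda)^{1/2}$.

For $|\xi|>1$ we have $|\hat\lambda(\xi)|\le C\min\{1,r|\xi|\}$. For $|\xi|\le1$ we subtract from $e^{ix\cdot\xi}$ its Taylor polynomial of degree $m$ in $x$, which gives $|\hat\lambda(\xi)|\le Cr|\xi|^{m+1}$. Hence

$$Q_n(\lambda)\le Cr^2+C\int_{|\xi|>1}\min\{1,r|\xi|\}^2w_+(|\xi|)\,d\xi=:\omega(r)^2 .$$

Since $\rho<2$, condition (2.2) and dominated convergence show that this is $o(r^\rho)$. □

The next lemma replaces the bump function of finite semi-norm. We use the Turán–Nazarov inequality [8]: there is an absolute constant $C_T\ge1$ such that, for $p(t)=\sum_{j=0}^nc_je^{i\alpha_jt}$ with real $\alpha_j$, every interval $J$ and every measurable $S\subset J$ of positive measure,

$$\sup_J|p|\le\big(C_T|J|/|S|\big)^n\sup_S|p|.\tag{4.2}$$

We set $A=8C_T$ and $C_0=3A$. The cut-off function below is the classical finite convolution [5, Sections 1.3 and 1.4].

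**Lemma 10** *Let $w:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and put $\Omega=\log^+(1/w)$. Let $T\ge1$ and $\delta>0$ satisfy*

$$C_0d\int_T^\infty\min\{n,\Omega(t)\}\,t^{-2}\,dt\le\delta .$$

*If $E(\xi)=1+\sum_{j=1}^na_je^{iz_j\cdot\xi}$ with $a_j\in\mathbb C$ and $|z_j|\ge\delta$, then*

$$\|E\|_w^2:=\int|E(\xi)|^2w(|\xi|)\,d\xi\ge c\min\{1,w(T)\},$$

*where $c>0$ depends only on $d$ and $\delta$.*

**Proof:** Put $w_*=\min\{1,w(T)\}$ and $t_k=\inf\{t\ge T:\Omega(t)\ge k\}\in[T,\infty]$ for $1\le k\le n$. Then

$$\sum_{k=1}^n\frac1{t_k}=\int_T^\infty\frac{\#\{k:t_k<t\}}{t^2}\,dt\le\frac\delta{3Ad}.$$

Fix a smooth even function $\chi_0$ that equals $1$ for $|x|\le\delta/3$ and $0$ for $|x|\ge\delta/2$. Let $\chi$ be its convolution with the uniform probability densities on the centred cubes of half-width $A\sqrt d/t_k$, for all finite $t_k$. The circumradii of these cubes add up to at most $\delta/3$. Therefore $\chi(0)=1$ and $\chi(z_j)=0$, and Fourier inversion gives

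$$(2\pi)^d=\int E\hat\chi\le\int|E(\xi)|\,H(|\xi|)\,|\hat\chi_0(\xi)|\,d\xi,\qquad H(t)=\prod_{k=1}^n\min\Big\{1,\frac{t_k}{At}\Big\}.\tag{4.3}$$

For $t<t_n$ we have

$$H(t)\le e\,(w(t)/w_*)^{1/2}\qquad\text{and}\qquad w(t)\ge e^{-n}w_*.\tag{4.4}$$

This is clear if $t<T$. If $T\le t<t_n$, then $\Omega(t)<n$, and at least $\lfloor\Omega(t)\rfloor$ factors of $H(t)$ are at most $1/e$, which again gives (4.4). By the Cauchy–Schwarz inequality, the region $|\xi|<t_n$ contributes at most $Cw_*^{-1/2}\|E\|_w$ to (4.3).

It remains to treat $|\xi|\ge t_n$ when $t_n<\infty$. For a unit vector $u$ put

$$V(u)=\frac4{t_n}\int_{t_n/2}^{t_n}|E(su)|^2\,ds .$$

The inequality $|E(su)|^2\le V(u)$ holds on a subset of $[t_n/2,t_n]$ of measure at least $t_n/4$. For $t\ge t_n$, we apply (4.2) with $J=[0,t]$ and obtain

$$|E(tu)|^2H(t)^2\le\Big(\frac{4C_Tt}{t_n}\Big)^{2n}\Big(\frac{t_n}{At}\Big)^{2n}V(u)=4^{-n}V(u).$$

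By (4.4) and $t_n\ge1$, the integral of $V$ over the unit sphere is at most $2^{d+1}e^nw_*^{-1}\|E\|_w^2$. Since $e<4$ and $\hat\chi_0$ decreases rapidly, this region also contributes at most $Cw_*^{-1/2}\|E\|_w$. The constants depend only on $d$ and $\delta$, so (4.3) proves the lemma. □

**Proof of Theorem 4:** Suppose that $y\in\mathcal D$ and $\delta:=\inf_n|y-x_n|>C_0dR$. Choose $T\ge1$ with $C_0d\sup_nI_n(T)\le\delta$. We apply Lemma 10 to $e^{-iy\cdot\xi}\hat\lambda(\xi)$, where $\lambda$ is the minimizer in (2.4). As $w_n(T)\ge w_-(T)>0$, it follows that $\inf_nP_n(y)>0$.

At a global step with a finite target, the choice of $x_{n+1}$, condition (3.2) and Lemma 9 give

$$P_n(y)\le P_n(x_{n+1})\,\frac{s_n(y)-f_n^*}{s_n(x_{n+1})-f_n^*}\le\omega(\Delta_{n+1})\big(1+\tau^{-1}\Delta_{n+1}^{-\rho/2}\big).$$

The final bound also holds if $f_n^*=-\infty$. It tends to zero, which is a contradiction. □

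### 4.3 Proof of Theorem 5

Throughout this subsection $(\phi_n)$ is regular and of concave type, and $R>0$. We use the steps with finite targets to build a tight cluster of points at the origin. The cluster makes the power function smaller on a fixed nearby interval than it is further away, so the global steps miss that interval.

Suppressing the index $n$, we define

$$M_k=\sup_{t\ge1}t^kw(t)^{1/2},\qquad b_k=M_k/M_{k-1},\qquad S_n(K)=\sum_{K<k\le n}1/b_k,$$

where $b_k=\infty$ if $M_k=\infty$. The sequence $(M_k)$ is nondecreasing and log-convex, so $1\le b_1\le b_2\le\cdots$. Moreover, $M_0=w_n(1)^{1/2}$ lies between two positive constants.

**Lemma 11** *(a) $b_K\to\infty$ as $K\to\infty$, uniformly in $n$.*

*(b) If $b=b_K<\infty$, then $w(b)\ge M_0^2b^{-2K}$, and $t^{2K-2}w(t)$ is nonincreasing for $t\ge b$.*

*(c) $R\le2e\limsup_nS_n(K)$ for every $K$.*

**Proof:** For each $t\ge1$ we have $b_K^K\ge M_K/M_0\ge t^K(w_-(t)/w_+(1))^{1/2}$, which proves (a).

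The function $\psi(u)=-\frac12\log w(e^u)$ is convex and nondecreasing for $u\ge0$. Given $t=e^u\ge1$, let $k$ be the integer part of its right derivative at $u$. The supporting line at $u$ shows that $ku'-\psi(u')\le(k+1)u-\psi(u)$ for all $u'\ge0$. Therefore

$$w(t)^{-1/2}\le\frac{t^{k+1}}{M_k}\le\frac t{M_0}\prod_{i\ge1}\max\{1,t/b_i\}.\tag{4.5}$$

Setting $t=b$ gives the first part of (b). Since $M_K<\infty$, the concave function $(K-1)u-\psi(u)$ has a maximizer $u_0\ge0$, and it is nonincreasing beyond $u_0$. The inequality $M_K\ge e^{u_0}M_{K-1}$ shows that $e^{u_0}\le b$, which gives the second part.

Finally, for $t\ge1$,

$$\min\{n,\Omega_n(t)\}\le C+2\log t+2\sum_{k\le n}\log^+(et/b_k).$$

For $t\le b_n$ this follows from (4.5), and for $t>b_n$ every term of the sum exceeds $1$. Each of the first $K$ terms is at most $1+\log t$. For the others we use $\int_0^\infty\log^+(et/b_k)\,t^{-2}dt=e/b_k$. Thus $I_n(T)\le C_K(1+\log T)/T+2eS_n(K)$, and (c) follows. □

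The following estimate is due to Bang [1]; see also [9]. We include his short argument.

**Lemma 12** *Let $h\in C^q(\mathbb R)$ satisfy $h^{(i)}(0)=0$ and $|h^{(i)}|\le A_i$ for $0\le i\le q$, where the $A_i$ are positive and the ratios $a_i=A_i/A_{i-1}$ are nondecreasing. If $j\ge0$ is an integer and $e|x|\le\sum_{j<i\le q}1/a_i$, then $|h(x)|\le A_0e^{-j}$.*

**Proof:** We may assume $j<q$. The function

$$B(x)=\max\Big\{e^{-q},\ \max_{i<q}\frac{|h^{(i)}(x)|}{e^iA_i}\Big\}$$

is Lipschitz, and $B(0)=e^{-q}$. Let $l\le q$. Where $B>e^{-l}$, the maximum is attained only by terms with $i<l$. The slope of such a term is at most $|h^{(i+1)}|/(e^iA_i)\le ea_lB$. Hence $\log B$ needs a distance of at least $1/(ea_l)$ to rise from $-l$ to $1-l$. Summing over $j<l\le q$ gives $B(x)\le e^{-j}$. □

We now identify $\mathbb R$ with the first coordinate axis of $\mathbb R^d$, and we fix

$$\delta=\min\{1,R/16\},\qquad\Lambda=\begin{cases}8+2C_0d(R+1),&R<\infty,\\8,&R=\infty.\end{cases}$$

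**Lemma 13** *Let $Z$ be finite and unisolvent, and let $k\ge1$. There are arbitrarily large $n$, each with a number $r\in(0,\delta/4)$, such that*

$$\max_{[\delta/2,\delta]}P_{n,X}<\max_{[\Lambda,2\Lambda]}P_{n,X}$$

*for every set $X\supset Z$ of $n$ points of which at most $k$ lie outside $[-r,r]$.*

**Proof:** Put $N=n-k$ and $w=w_n$. We introduce the univariate weights

$$v(t)=\int_{\mathbb R^{d-1}}w(|(t,\zeta)|)\,d\zeta,\qquad\tilde v(t)=\int_{\mathbb R^{d-1}}w(|(t,\zeta)|+1)\,d\zeta,$$

with no integration if $d=1$. Let $N'$ be the largest $j<N$ such that $\int_1^\infty s^{2j+d-1}w(s)\,ds<\infty$, and let $\mathcal P$ be the space of complex polynomials of degree at most $N'$. A polynomial of degree less than $N$ belongs to $\mathcal P$ exactly when it is square integrable on $|t|>1$ against either weight. The indices $n$ chosen below satisfy $N'\ge m+1$. Define

$$a(y)=\min\big\{\|e^{iyt}-p\|_{L^2(v)}:\ p\in\mathcal P,\ e^{iyt}-p(t)=O(t^{m+1})\text{ at }0\big\},$$

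$$\tilde a(L)=\min\big\{\|e^{iLt}-p\|_{L^2(\tilde v)}:\ p\in\mathcal P\big\}.$$

Both numbers are positive for $y,L>0$. We claim that, for each $\epsilon>0$, there are arbitrarily large $n$ with

$$a(y)\le\epsilon\,\tilde a(L),\qquad y\in[\delta/2,\delta],\quad L\in[\Lambda,2\Lambda].\tag{4.6}$$

*Step 1: the claim implies the lemma.* Split $X$ into a set $Y\subset[-r,r]$ of $N$ points and $k$ other points. Among the $k+1$ equally spaced points of $[\Lambda,2\Lambda]$ there is one, $L$ say, at distance at least $\Lambda/(2k)$ from these other points.

Let $\lambda$ be the minimizer in (2.4) at $L$. For each $x\in X\setminus Y$, apply to $\hat\lambda$ the operator $E\mapsto E(\cdot+h)-e^{ih\cdot x}E$, where $h$ is parallel to $L-x$ and $|h|=\min\{1/k,\pi/|L-x|\}$. This operator removes the frequency $x$. It multiplies the coefficient of $e^{iL\xi_1}$ by a number whose modulus is bounded below in terms of $k$. The final function is a sum of $2^k$ translates of $\hat\lambda$, with unimodular coefficients and shifts of length at most $1$. As $w$ is nonincreasing, we obtain

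$$P_{n,X}(L)\ge c_k\operatorname{dist}_{L^2(\tilde v)}\big(e^{iLt},\ \operatorname{span}\{e^{izt}:z\in Y\}\big),\tag{4.7}$$

where $c_k>0$ does not depend on $n$ or $X$.

Fix $n$ such that (4.6) holds with $\epsilon<c_kc_0^{-1/2}$, and suppose that no $r$ has the required property. Then there is a sequence of offending sets $X$ with $r\to0$. We pass to a subsequence on which $L$ is constant and the maximizers in $[\delta/2,\delta]$ converge to a point $y$. Lemma 9 gives

$$\limsup P_{n,X}(y)\ge\liminf P_{n,X}(L).\tag{4.8}$$

For $0\le j<N$, let $u_j(t)$ be $j!$ times the divided difference of $z\mapsto e^{izt}$ on the first $j+1$ points of $Y$. These functions form a basis of the span in (4.7). They satisfy $|u_j(t)|\le|t|^j$ on $\mathbb R$ and $u_j(t)=(it)^j+O(t^{j+1})$ at $0$. As $r\to0$, they tend to $(it)^j$ locally uniformly on $\mathbb C$. Consequently the coefficients of the best approximations in (4.7) stay bounded, and Fatou's lemma yields $\liminf P_{n,X}(L)\ge c_k\tilde a(L)$.

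Next let $\sum_{j\le N'}\alpha_j(it)^j$ be the minimizer in the definition of $a(y)$. Replace $(it)^j$ by $u_j$, and adjust $\alpha_0,\ldots,\alpha_m$ so that the error is again $O(t^{m+1})$. The adjustments solve a triangular system and tend to zero. The errors are uniformly $O(|t|^{m+1})$ for $|t|\le1$ and $O(|t|^{N'})$ for $|t|>1$, so their norms tend to $a(y)$ by dominated convergence. The real parts of the corresponding functionals are admissible in (2.4) and have no larger norm. Hence $\limsup P_{n,X}(y)\le c_0^{1/2}a(y)$. These two bounds and (4.6) contradict (4.8).

*Step 2: an extremal function.* Put $d_1=m+1+d$. Let $K\ge d_1$, and consider $n$ with $N>K$ and $b:=b_K<\infty$. Then $N'\ge K-d\ge m+1$. From now on $C$ and $c$ are positive constants independent of $n$, $K$, $y$ and $L$, while $C_K$ may depend on $K$.

Let $F=e^{iyt}-p$ attain $a(y)$, and put $\beta=\overline Fv/a(y)$, so that $\int|\beta|^2/v=1$. Define

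$$g(x)=\int_{\mathbb R}\Big(e^{ixt}-\sum_{j=0}^m\frac{(ixt)^j}{j!}\Big)\beta(t)\,dt .$$

The function $F$ is orthogonal in $L^2(v)$ to $t^j$ for $m<j\le N'$. Therefore $g(y)=a(y)$, and $g^{(j)}(0)=0$ for $0\le j\le N'$. Furthermore, (2.2) and the definition of $M_{j+d}$ imply

$$|g^{(j)}|\le\|t^j\|_{L^2(v)}\le CM_{j+d},\qquad m<j\le N' .$$

We apply Lemma 12 to $g^{(m+1)}$, with $A_i=CM_{i+d_1}$ and with the largest $q$ such that $q+d_1<N$ and $M_{q+d_1}<\infty$. The sum in that lemma is

$$\sum_{j+d_1<l<N}\frac1{b_l}\ge S_n(K)-\frac{j+k+1}b .$$

Also $M_{d_1}\le M_0b^{d_1}$. After $m+1$ integrations we find, for every integer $j\ge0$,

$$|g(x)|\le Cb^{d_1}e^{-j}|x|^{m+1}\qquad\text{if}\quad e|x|\le S_n(K)-\frac{j+k+1}b.\tag{4.9}$$

For $j=0$ the bound on $|g(x)|$ holds for all $x$.

*Step 3: the case $R<\infty$.* Take $j=\lceil(d_1+1)\log b\rceil$. By Lemma 11(a), $(j+k+1)/b$ tends to zero as $K\to\infty$, uniformly in $n$. Since $e\delta<R/(2e)$, Lemma 11(c) provides, for each large $K$, arbitrarily large $n$ for which $b<\infty$ and (4.9) applies on $[0,\delta]$. For these $n$ we have $a(y)\le C/b$.

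Choose $T\ge1$ with $\sup_nI_n(2T)\le R+1$. Since $w(t+1)\ge w(2t)$ for $t\ge1$, the integral in Lemma 10 for the weight $w(t+1)$ is at most $2(R+1)$. That lemma, with $\Lambda-1$ in place of $\delta$, shows that the distance in (4.7) is at least $c$ for all $n$ and all $Y\subset[-1,1]$ with $N$ points. Every member of $\mathcal P$ is a limit in $L^2(\tilde v)$ of combinations of the $u_j$. Thus $\tilde a(L)\ge c$, and (4.6) follows by taking $K$ large.

*Step 4: the case $R=\infty$.* Here $\tilde a(L)$ may be small as well, so we compare the two numbers by a dilation. Let $K$ be so large that $b\ge4$ for all $n$. Let $B\ge4\Lambda$; the constants below do not depend on $B$. Take $j=\lceil2K\log b+\log B\rceil$. Then

$$(j+k+1)/b\le2K+\log B+k+2,$$

whereas $S_n(K)$ is unbounded by Lemma 11(c). So, for arbitrarily large $n$, (4.9) gives

$$|g(x)|\le Cb^{-K}B^{-1}|x|^{m+1}\quad(|x|\le B),\qquad|g(x)|\le Cb^K|x|^{m+1}\quad(x\in\mathbb R).$$

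Fix a Schwartz function $\sigma$ with $\sigma(0)=1$ and spectrum in $[-1/4,1/4]$. Put $\theta=y/L\in[\delta/(4\Lambda),1/8]$, and define $G$ and its Fourier transform $\Gamma$ by

$$G(x)=\sigma(b(x-L))\,g(\theta x)=\int e^{ixt}\,\Gamma(t)\,dt .$$

Then $G(L)=a(y)$, and $G^{(i)}(0)=0$ for $i\le N'$. For $|x|\ge B$ we have $|\sigma(b(x-L))|\le C_K(b|x|)^{-2K-m-2}$. Together with the two bounds on $g$, this gives $\|G\|_{L^2}\le C_Kb^{-K}/B$.

For $|t|\le b/2$, Lemma 11(b) implies $\tilde v(t)\ge cw(b)\ge cb^{-2K}$. Plancherel's theorem now shows that

$$\int_{|t|\le b/2}|\Gamma|^2/\tilde v\le C_K/B^2.\tag{4.10}$$

For the high frequencies, observe that $g(\theta x)$ differs from $\int_{|s|>b/4}e^{ixs}\theta^{-1}\beta(s/\theta)\,ds$ by a function of polynomial growth with spectrum in $[-b/4,b/4]$. Write $\sigma(b(x-L))=\int e^{ixu}\varpi(u)\,du$. The function $\varpi$ is supported in $[-b/4,b/4]$, and $\|\varpi\|_{L^1}\le C$. Thus

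$$\Gamma(t)=\int_{|s|>b/4}\varpi(t-s)\,\theta^{-1}\beta(s/\theta)\,ds,\qquad|t|>b/2 .$$

Where the integrand is nonzero we have $|t|\le2|s|$, and hence $\tilde v(t)\ge\tilde v(2s)$. For $|s|>b/4\ge1$, the second part of Lemma 11(b) gives

$$\begin{aligned}v(s/\theta)&=\theta^{1-d}\int w\big(|(s,\zeta)|/\theta\big)\,d\zeta\\&\le\theta^{1-d}(4\theta)^{2K-2}\int w\big(4|(s,\zeta)|\big)\,d\zeta\le\theta^{1-d}4^{1-K}\tilde v(2s).\end{aligned}$$

By Young's inequality,

$$\int_{|t|>b/2}\frac{|\Gamma|^2}{\tilde v}\le C\int_{|s|>b/4}\frac{|\beta(s/\theta)|^2}{\theta^2\,\tilde v(2s)}\,ds\le C4^{-K}.\tag{4.11}$$

We choose first $K$ and then $B$ so that the bounds (4.10) and (4.11) add up to at most $\epsilon^2$. For $p\in\mathcal P$, the product $p\Gamma$ is then integrable. Its integral is zero, because the derivatives of $G$ up to order $N'$ vanish at $0$. Therefore

$$a(y)=G(L)=\int(e^{iLt}-p)\,\Gamma\,dt\le\epsilon\,\|e^{iLt}-p\|_{L^2(\tilde v)},$$

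which proves (4.6). □

**Proof of Theorem 5:** We construct a function $f_0$ that is least at the initial point $0$, and a run for $f_0$ in which no new point lies in $[\delta/2,\delta]$. This suffices. Indeed, we can then lower $f_0$ below $f_0(0)$, continuously, on a subinterval of $(\delta/2,\delta)$ without initial points, and the run does not change.

We note that, if $0$ is one of $x_1,\ldots,x_n$, then

$$P_n(z)\ge cz\qquad\text{for small }z>0,\tag{4.12}$$

with $c>0$ depending on $n$ and on the points. To see this, apply (2.5) to the product of the first coordinate of $x$, the polynomial $\prod_{x_j\ne0}|x-x_j|^2$, and a real Schwartz function with compact spectrum that equals $1$ at the origin.

*The general case.* Let $Z_0$ be a finite unisolvent set that consists of $0$ and points of norm at least $1$. Put

$$\mathcal D'=[\delta/2,2\Lambda]\cup(Z_0\setminus\{0\}),\qquad f_0(x)=-\int_{|\xi|\le1}\cos(x\cdot\xi)\,d\xi .$$

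Then $0<f_0(x)-f_0(0)\le C|x|^2$ for $x\ne0$, and (2.5) gives $|f_0-s_n|\le C_1P_n$. By Lemma 9, we can make the power functions uniformly small on $\mathcal D'$ by adding finitely many points of $\mathcal D'$ to $Z_0$. In this way we obtain an initial set $Z$ such that, at every step,

$$s_n(y)-f_0(0)>(C_1+1)P_n(y),\qquad y\in\mathcal D'.\tag{4.13}$$

Let $n_0=|Z|$. Given $n_{l-1}$, take $n_l>n_{l-1}$ and $r_l$ from Lemma 13 with $k=n_0+n_{l-1}+l$. Choose a sequence $z_i\in(0,\delta/4)$ that decreases strictly to zero and satisfies $z_i\le r_l$ whenever $i>n_{l-1}$. Put

$$\mathcal D=\mathcal D'\cup\{0,z_1,z_2,\ldots\}.$$

Suppose that $n\notin\{n_1,n_2,\ldots\}$. If $\min_{\mathcal D}s_n<f_0(0)$, we take $f_n^*=\min_{\mathcal D}s_n$. This is admissible, and the least value of (3.1) is zero. Otherwise we take $f_n^*=f_0(0)-z_i^2$ with $i$ large. By (4.12), the value of (3.1) at $z_i$ is then at most $C_1+O(z_i)<C_1+1$. In both cases (4.13) shows that the new point is not in $\mathcal D'$, so it belongs to the sequence $(z_i)$.

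At $n=n_l$, $l\ge1$, we take $f_n^*=-\infty$. A point outside $[-r_l,r_l]$ is then an initial point, or comes from one of the steps $n_1,\ldots,n_{l-1}$, or is a $z_i$ with $i\le n_{l-1}$. Hence Lemma 13 applies, and the new point is not in $[\delta/2,\delta]$.

*The special cases.* Here we choose $f_0$ so that $s_n=f_0$ at every step, as Yarotsky [13] does for expected improvement. If $m\ge2$, we take $f_0(x)=|x|^2$. If $\phi_n=\phi$ for all $n$, let $\mu=\sum_{j=0}^{m+1}\mu_j\delta_j$ be the functional with $\hat\mu(\xi)=(1-e^{i\xi_1})^{m+1}$, and take

$$f_0(x)=-\sum_{i,j}\mu_i\mu_j\,\phi(|x+(i-j)e_1|).$$

Then $2[f_0(x)-f_0(0)]=Q(\mu-\mu^x)$, where $\mu^x$ is the translate of $\mu$ by $x$. By (2.1) this is positive for $x\ne0$. It is $O(|x|^2)$, because Lemma 11(c) shows that every $M_k$ is finite.

Let $Z$ be a finite unisolvent set that contains the integers $-m-1,\ldots,m+1$. It can be taken on the axis if $d=1$ or $m\le0$. Let $\mathcal D$ be the union of $Z$ and a segment containing $[-1,2\Lambda]$ and $Z\cap\mathbb R$. Uniqueness of interpolation gives $s_n=f_0$.

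For the target $f_0(0)-z^2$, the quotient (3.1) is $O(z)$ at $z$, by (4.12). Outside any fixed neighbourhood of $0$ it has a positive lower bound that is independent of $z$. So we can place the next point in $[-r,r]$ for any given $r>0$.

When $k$ points have been generated, we take $n>k$ and $r$ from Lemma 13, add $n-k$ points in $[-r,r]$, and then use the target $-\infty$. Repeating this indefinitely gives the required run. □

### 4.4 Proof of Theorem 8

Write $\gamma=\gamma_n$, and let $k_y=e^{-\gamma|\cdot-y|^2}$. In the Hilbert space with this reproducing kernel, the functions $x^\alpha e^{-\gamma|x|^2}$ form an orthogonal basis, and

$$\big\|x^\alpha e^{-\gamma|x|^2}\big\|^2=\alpha!/(2\gamma)^{|\alpha|}\tag{4.14}$$

(see [10]). If $\mathcal Q$ is the orthogonal projection onto the span of $k_{x_1},\ldots,k_{x_n}$, then $1-P_n(y)^2=\|\mathcal Qk_y\|^2$.

(a) Suppose that the points are not dense. After a translation, $0\in\mathcal D$ and $|x_j|\ge\delta>0$ for all $j$. For large $n$ in the given set of indices, $K:=\lfloor\gamma\delta^2/(24d)\rfloor$ is at least $n$.

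Let $p(s)=\prod_{j\le n}(1-s/|x_j|^2)$, and let $q$ be the Taylor polynomial of $1/p$ of degree $K-1$. Then

$$p(s)q(s)=1+\sum_{l=K}^{2K}\alpha_ls^l .$$

The coefficients are majorized by those of $[(1+s/\delta^2)/(1-s/\delta^2)]^n$. Evaluation at $s=\delta^2/2$ gives $|\alpha_l|\le3^n(2/\delta^2)^l$. Also $|x|^{2l}$ is a sum of $d^l$ monomials, so (4.14) shows that $|x|^{2l}k_0$ has norm at most $(dl/\gamma)^l$.

The function $g=p(|x|^2)q(|x|^2)k_0$ vanishes at $x_1,\ldots,x_n$, so $\mathcal Qg=0$. Hence

$$\|\mathcal Qk_0\|\le\|k_0-g\|\le3^n\sum_{l=K}^{2K}\Big(\frac{2dl}{\gamma\delta^2}\Big)^l\le3^K\sum_{l\ge K}6^{-l}\le2^{1-K}.$$

On the other hand, projection onto the kernel of the nearest point gives $\|\mathcal Qk_{x_{n+1}}\|\ge e^{-\gamma\Delta_{n+1}^2}$. Since $x_{n+1}$ maximizes $P_n$, it follows that

$$\Delta_{n+1}^2\ge\frac{(K-1)\log2}\gamma\longrightarrow\frac{\delta^2\log2}{24d}.$$

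This contradicts $\Delta_n\to0$.

(b) Interpolation on a segment is univariate, so we take $d=1$, $\mathcal D=[0,1]$, $x_1=0$ and $f_0(x)=-e^{-x^2}$. As at the end of Subsection 4.3, a step with the basis function $e^{-r^2}$ can place its point arbitrarily close to $0$. Choose $C_2>0$ such that $\gamma_n\le C_2n$ infinitely often, and put $\delta=e^{-C_2}/4$.

Suppose that $k$ points have been generated, and fix $L\in[1/2,1]$ different from them. Take a large $n$ with $\gamma=\gamma_n\le C_2n$, and add $N=n-k$ points in $[0,r]$. As $r\to0$, the divided differences on these points converge to multiples of the derivatives at $0$ of orders less than $N$. By (4.14), uniformly for $y\in[0,\delta]$,

$$\limsup_{r\to0}P_n(y)^2\le e^{-2\gamma y^2}\sum_{j\ge N}\frac{(2\gamma y^2)^j}{j!}\le\frac{(2\gamma\delta^2)^N}{N!}.$$

The function $u(x)=e^{-\gamma x^2}\prod_{j\le n}(x-x_j)$ vanishes at all the points, so $P_n(L)\ge|u(L)|/\|u\|$. In the limit $r\to0$, (4.14) and $\inf\gamma_n>0$ give

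$$|u(L)|\ge ce^{-\gamma}2^{-N},\qquad\|u\|^2\le Cn^kN!/(2\gamma)^N,$$

with constants independent of $n$. Therefore

$$\limsup_{r\to0}\frac{\max_{[0,\delta]}P_n}{P_n(L)}\le Cn^{k/2}e^{C_2n}(2\delta)^N=Ce^{C_2k}n^{k/2}2^{-N}.$$

For large $n$ and sufficiently small $r<\delta/2$, the step with $\phi_n$ and $f_n^*=-\infty$ avoids $[0,\delta]$. Repetition leaves $(\delta/2,\delta)$ empty, and we lower $f_0$ on that interval as before. □

## 5 Relations to statistical global optimization

The function $P_n^2$ is the conditional variance in the P-algorithm [4, Section 5]. For a fixed kernel, the lower bound on $P_n(y)$ in Subsection 4.2 is the no-empty-ball property of [11]. The sufficiency part of Corollary 6 can also be obtained by inserting the compactly supported functions of Ingham [6] into Gutmann's argument. Lemma 10 goes further, because the truncation at level $n$ takes account of the number of points. This is what allows analytic kernels.

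Failure of the no-empty-ball property does not by itself prevent density, because the method depends on ratios of variances. Lemma 13 supplies the required comparison of ratios. The counterexample in [13] concerns expected improvement with a fixed kernel whose spectral density decays faster than exponentially. Theorem 5 permits slower decay and varying kernels, and its runs contain infinitely many steps that maximize the variance.

Berkenkamp, Schoellig and Krause [3] shrink length scales until the associated class of functions contains the objective. Our results need only continuity of the objective. Karvonen and Oates [7] point out that a Gaussian length scale of order $n^{-1/2}$ can still make the variance vanish far from the data. Theorem 8 shows that this order is the borderline for the steps with target $-\infty$.

## 6 Conclusions

For regular sequences of concave type, Gutmann's convergence theorem holds exactly when $R=0$. In particular it holds for multiquadrics whose parameter tends to zero faster than $1/\log n$. The condition for Gaussians is far more severe, since it requires a width of smaller order than $n^{-1/2}$ at the global steps.

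The sufficient conditions apply to every compact domain, but the counterexamples are essentially one-dimensional. We have not determined whether weaker conditions suffice on a fixed box in two or more dimensions. Nor have we shown that Theorem 8(b) remains true when the prescribed parameter $\gamma_n$ must be used at every step.
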